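# Limits of wavelet thresholding for the bispectrum of linear signals

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Touati and Pesquet proposed wavelet thresholding of the biperiodogram as an improvement on kernel estimators of the bispectrum. We bound this improvement for linear signals, that is, summable filters of i.i.d. noise with controlled cumulants.

Fix such a signal, with skewed noise and a spectrum that is nonzero on more than half of the frequencies. Let $s>0$ be smaller than the regularity of the wavelets. Suppose that thresholding at or above the universal threshold, averaged over any shifts and symmetries, has risk $O((\log T/T)^{2s/(2s+1)})$. We prove that a kernel estimator with a hyperbolic lag window then has risk $O(T^{-2s/(2s+1)}\log T)$ on the same signal. The same conclusion holds if the ideal wavelet risk is $O(T^{-2s/(2s+1)})$, and an example shows that the logarithm is then necessary.

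Over filters in a ball of $W^m_p$, with $m\ge1$ an integer and $p>1$, we find the exact rate of kernel estimators and the minimax rate $T^{-2m/(2m+1)}$, without assuming invertibility. The thresholding estimators above are polynomially slower than both.

## 1 Introduction

The bispectrum is classically estimated by smoothing the biperiodogram with a kernel [2, 3]. In Gaussian regression, wavelet thresholding beats all linear methods over classes of inhomogeneous smoothness [4]. Following the approach of [5] to evolutionary spectra, Touati and Pesquet [1] carry this principle over to the bispectrum. They announce the rate $(\log T/T)^{m/(m+1)}$ on two-dimensional Sobolev balls $W_{m,p}$, and a slower rate for linear estimators when $p<2$. They refine their estimator by averaging over shifts and symmetries, and illustrate it on a prewhitened ARMA signal.

That illustration is a linear signal, the model underlying phase identification and deconvolution by the bispectrum [6]. Its bispectrum is a product of three ridge functions. A sharp feature of the filter therefore produces a feature along whole lines of the bifrequency domain. At level $j$ one such line occupies about $2^j$ wavelets, which is the cost of describing an *arbitrary* filter at that resolution. This suggests that spatial adaptivity has nothing to gain.

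In the present paper we prove this for each individual signal, up to a logarithm and within the regularity range of the wavelets. In the worst case over Sobolev filters, we show that the ranking of [1] is reversed: kernel estimators are polynomially better than thresholding, even when $p<2$.

Comparing estimators through the sets on which they reach a given rate is the maxiset method [7]. The inefficiency of isotropic wavelets on ridges is well known [8], and so are hyperbolic crosses [9]. Our main new step is an inverse theorem: fast convergence of the averaged nonlinear estimator forces the filter to be smooth in the $L_2$ sense. The rates in [3] treat the bispectrum as a general function of two variables. The recent minimax theory of [10] concerns cumulant tensors estimated from independent copies, in spectral norm. We know of no earlier result giving the comparisons below.

Section 2 fixes the hypotheses. Section 3 treats a single signal, Section 4 treats Sobolev balls, and Section 5 gives the example.

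## 2 Hypotheses and Notations

We write $\mathbb T=\mathbf R/\mathbf Z$ and $\lambda_3=-\lambda_1-\lambda_2$. The $L_2$ and $\ell_2$ norms are denoted by $\|\cdot\|$, and the norm of $W^r_2$ by $\|\cdot\|_{(r)}$. We observe $X_0,\dots,X_{T-1}$, with $T$ large.

**Assumption 1** *$X_t=\sum_{k\in\mathbf Z}h_k\varepsilon_{t-k}$, where $h\in\ell_1$ is real. The $\varepsilon_t$ are i.i.d. with mean $0$, variance $1$ and $|\mathrm{cum}_n(\varepsilon_0)|\le K_0^n(n!)^{1+\gamma}$ for $n\ge3$, where $K_0\geq1$ and $\gamma\ge0$ are fixed.*

This implies the mixing assumption of [1]. Put $\kappa=E\varepsilon_0^3$ and $H(\lambda)=\sum_k h_ke^{-2i\pi k\lambda}$. The third cumulants and the bispectrum are

$$c_3(u,v)=\kappa\sum_kh_kh_{k+u}h_{k+v},\qquad g(\lambda_1,\lambda_2)=\kappa H(\lambda_1)H(\lambda_2)H(\lambda_3).$$

Let $w_1,w_2,w_3\ge0$ be tapers of bounded variation, vanishing outside $[0,1)$, with $\int w_1w_2w_3>0$. The tapered biperiodogram $I_T$ has Fourier coefficients

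$$\tilde c_3(u,v)=\sum_t\pi_tX_tX_{t+u}X_{t+v},\qquad \pi_t=\frac{w_3(\frac tT)w_1(\frac{t+u}T)w_2(\frac{t+v}T)}{\sum_k(w_1w_2w_3)(\frac kT)}.$$

Thus $E\tilde c_3=\beta c_3$, where $\beta(u,v)=\sum_t\pi_t$ satisfies $|\beta-1|\le C(|u|+|v|)/T$.

A *kernel estimator* has Fourier coefficients $\Omega(u,v)\tilde c_3(u,v)$, for a deterministic lag window $\Omega$. Its risk is

$$\sum_{u,v}\big(|\Omega|^2\,\mathrm{Var}\,\tilde c_3+|\Omega\beta-1|^2c_3^2\big).\tag{1}$$

Let $d_1,d_2$ be the two gaps between the points $0,u,v$ once they are sorted, and let

$$\Lambda_N=\{(u,v):(1+d_1)(1+d_2)\le N\}.$$

This set lies in $[-N,N]^2$ and has $O(N\log N)$ points. The *hyperbolic estimator* $\hat g^{\,\rm hc}_N$ is the kernel estimator with $\Omega=1_{\Lambda_N}$.

**Assumption 2** *The scaling function and the wavelet are real, orthonormal, compactly supported and of class $C^r$, and the wavelet has $r$ vanishing moments, for an integer $r\ge1$.*

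We use the periodized separable basis with coarsest level $l$. As real and imaginary parts are thresholded separately, we regard $L_2(\mathbb T^2)$ as a real Hilbert space, with basis functions $\psi$ and $i\psi$. For $y\in\mathbb T^2$, let $(\psi^y_\nu)$ be this basis shifted by $y$. The level of $\nu$ is $j=|\nu|$, scaling functions being given level $l$. Put

$$\theta_\nu=\langle g,\psi_\nu^y\rangle,\quad\tilde\theta_\nu=\langle I_T,\psi^y_\nu\rangle,\quad\xi_\nu=\tilde\theta_\nu-\theta_\nu,\quad\sigma_\nu^2=\mathrm{Var}\,\xi_\nu .$$

Fix $0<\delta<1$, and let $J_T$ be the largest integer with $2^{J_T}\le T^{(1-\delta)/2}$. The estimator $\hat g_y=\sum_{|\nu|\le J_T}\hat\theta_\nu\psi^y_\nu$ leaves the scaling coefficients unchanged and treats the others as follows.

**Assumption 3** *$|\hat\theta_\nu|\le|\tilde\theta_\nu|\,1\{|\tilde\theta_\nu|>\tau_\nu\}$, with deterministic thresholds satisfying, for a fixed $c_0>0$,*

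$$\tau_\nu\ge\bar\sigma_\nu\sqrt{2\log 4^{J_T}},\qquad\bar\sigma_\nu=\max(\sigma_\nu,c_0T^{-1/2}).$$

This covers hard and soft thresholding at or above the universal threshold. It is the lower bound on thresholds used in [1], where we read the logarithm as that of the number of coefficients, as in [5]. The floor $T^{-1/2}$ is the order given in [1] for $\sigma_\nu$. With $\tau=\sqrt{\log T/T}$, we have $\tau_\nu\ge c\tau$.

The bispectrum is fixed by twelve isometries $S$, generated by the permutations of $\lambda_1,\lambda_2,\lambda_3$ and by $F\mapsto\overline{F(-\,\cdot)}$. An *averaged thresholding estimator* is

$$\hat g=\int S\hat g_y\,d\mu(S,y),$$

where $\mu$ is a deterministic probability measure that may depend on $T$. This includes the three estimators $\hat g_T,\hat g^*,\hat g^{**}$ of [1]. The *ideal risk* of a fixed basis is $R_T^*=\sum_\nu\min(\theta_\nu^2,T^{-1})$.

Put $\varphi_\nu=S\psi^y_\nu$, so that $\theta_\nu=\langle g,\varphi_\nu\rangle$. The following standard facts [11] hold uniformly in $S$ and $y$. Level $j$ contains $O(4^j)$ functions, each bounded by $C2^j$ and supported in a set of diameter $C2^{-j}$. Moreover,

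$$\|F\|_{(r)}\le C2^{jr}\|F\|\quad\text{for }F\in\mathrm{span}\{\varphi_\nu:|\nu|\le j\},\tag{2}$$

$$\sum_{|\nu|\ge j}\langle F,\varphi_\nu\rangle^2\le C4^{-jr}\|F\|_{(r)}^2\quad\text{for }j>l.\tag{3}$$

Finally, for $F$ on $\mathbb T$ or $\mathbb T^2$, let $F_N$ be its Fourier sum over frequencies of sup norm at most $N$. We write $\rho_N(F)=\|F-F_N\|$ and $e_N=\rho_N(H)$.

## 3 The limits of the thresholding estimator

**Theorem 1** *Suppose that Assumptions 1–3 hold, that $\kappa\ne0$, and that $\{H\ne0\}$ has measure greater than $1/2$. Let $0<s<r$. Assume that either*

- *(a) some averaged thresholding estimator has $E\|\hat g-g\|^2=O((\log T/T)^{2s/(2s+1)})$, or*
- *(b) $R_T^*=O(T^{-2s/(2s+1)})$.*

*Then $e_N=O(N^{-s})$ and, for $N=\lceil T^{1/(2s+1)}\rceil$,*

$$E\|\hat g^{\,\rm hc}_N-g\|^2=O(T^{-2s/(2s+1)}\log T).$$

The condition on $H$ holds for every nonzero causal filter, since such an $H$ is nonzero almost everywhere. The rate of [1] corresponds to $s=m/2$ and $r=m$, so it lies within the range covered.

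The proof uses three lemmas. The first makes explicit the cumulant method of [1, 5].

**Lemma 1** *The following hold with constants depending on the signal only through bounds on $\|h\|_1$, $K_0$ and $\gamma$.*

*(a) Let $Y_t$ be a product of at most three variables $X_{t+u}$. A sum of $n$ consecutive $Y_t$ with weights $O(1/n)$ has $k$-th cumulant $O(n^{1-k})$ for each $k\ge2$, uniformly in the lags.*

*(b) One can write $\hat\theta_\nu=a_\nu+b_\nu$ with*

$$|a_\nu|\le10|\theta_\nu|,\qquad E|b_\nu|\le C\tau2^{-1.6j}.$$

*For scaling functions $a_\nu=\theta_\nu$, and for all other indices $|a_\nu|\le C\theta_\nu^2/\tau$.*

**Proof:** The cumulant of $k$ products is a sum over the partitions of their factors, arranged in $k$ rows, that connect all the rows [12, Theorem 2.3.2]. A partition contributes $\prod_B\mathrm{cum}(X_B)$, and blocks of size one vanish. Each function $|\mathrm{cum}(X_B)|$ is translation invariant. Its sum over all variables but one is at most $C_B=(K_0\|h\|_1)^{|B|}(|B|!)^{1+\gamma}$.

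Fix the lags in every row and the time of the first row. Order the blocks so that each meets the first row or a row met earlier. Going through them in reverse order, sum over the times of the rows that each block meets first. This gives

$$\sum_{t_2,\dots,t_k}\prod_B|\mathrm{cum}(X_B)|\le\prod_BC_B,\tag{4}$$

which proves (a).

For (b), $\tilde\theta_\nu$ is a linear combination of the $\tilde c_3(u,v)$, with weights bounded by $f(u,v)=f_1(u)f_2(v)$. Here the $f_i$ are moduli of Fourier coefficients of one-dimensional basis functions. Assumption 2 gives

$$\max f_i\le C2^{-j/2},\qquad\sum_u f_i(u)\le C2^{j/2},\qquad|u|f_i(u)\le C2^{j/2}.$$

Hence $\max f\le C2^{-j}$ and $\sum f\le C2^j$. The sum of $f$ along any line on which $u$, $v$ or $u-v$ is constant is at most $C$. Also $(|u|+|v|)f\le C$, so $|E\xi_\nu|\le C/T$. We claim that, for some $\gamma_1\ge0$,

$$|\mathrm{cum}_k(\xi_\nu)|\le C^k(k!)^{1+\gamma_1}\,T^{1-k}2^{j(k-2)},\qquad k\ge2.\tag{5}$$

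Given a partition, join two rows when some block meets both. Take a spanning tree of this graph and two of its leaves.

- Suppose one of these leaves contains no entire block. Bound its weight by $C2^{-j}/T$ and sum over its three variables. The block functions are replaced by marginals with the same bounds $C_B$, and the other rows remain connected. Apply (4) to these rows, then sum over their lags and the remaining time. The result is at most $(C2^{-j}/T)\,T\,(C2^j/T)^{k-1}\prod C_B$.
- Otherwise each of the two leaves contains a block, necessarily a pair. Such a pair contributes an autocovariance at lag $u$, $v$ or $u-v$. Apply (4) to the other blocks. By the bound on line sums, summing over the lags of either leaf costs $C/T$ instead of $C2^j/T$.

Both cases give $C^kT^{1-k}2^{j(k-2)}\prod C_B$. There are at most $(3k)^{3k}$ partitions, and $\prod C_B\le C^k((3k)!)^{1+\gamma}$. This proves (5).

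We now use the lemma of [13]. If a standardized variable has cumulants bounded by $(k!)^{1+\gamma_1}\Delta^{2-k}$ for $k\ge3$, then its two tails are asymptotic to the normal tail as $\Delta\to\infty$, uniformly for $0\le x=o(\Delta^{1/(3+6\gamma_1)})$.

Add to $\xi_\nu-E\xi_\nu$ an independent centered Gaussian variable that brings the variance to $\bar\sigma_\nu^2$. This at most halves each tail. By (5), the lemma applies with $\Delta=cT^{\delta/2}$, so

$$P(|\xi_\nu|>0.9\tau_\nu)\le C4^{-0.81J_T}.$$

Also by (5), $\xi_\nu$ has $L_{100}$ norm $O(T^{-1/2})$. Hölder's inequality then shows that $\zeta_\nu=|\xi_\nu|1\{|\xi_\nu|>0.9\tau_\nu\}$ satisfies $E\zeta_\nu\le CT^{-1/2}2^{-1.6j}$.

Finally, Assumption 3 implies

$$|\hat\theta_\nu|\le10|\theta_\nu|\,1\{|\theta_\nu|>\tau_\nu/10\}+2\zeta_\nu,$$

which gives the decomposition. For scaling functions take $b_\nu=\xi_\nu$. ∎

**Lemma 2** *Let $Q_N=\sum h_x^2h_y^2$, summed over $(1+2|x|)(1+2|y|)>N$. For $2\le N\le T$,*

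$$\sum_{(u,v)\notin\Lambda_N}c_3^2\le9\kappa^2\|h\|_1^2Q_N,\qquad E\|\hat g^{\,\rm hc}_N-g\|^2\le C\Big(\frac{N\log N}T+Q_N\Big).$$

*Moreover $Q_N\le C\|H\|_{(s)}^4N^{-2s}$. If only $e_n=O(n^{-s})$, then $Q_N=O(N^{-2s}\log N)$.*

**Proof:** Among $k,k+u,k+v$, let $x,y$ be the two of largest modulus, with $|x|\ge|y|$. The larger gap is at most $2|x|$ and the smaller at most $2|y|$. Thus $(u,v)\notin\Lambda_N$ implies $(1+2|x|)(1+2|y|)>N$.

Split the sum defining $c_3$ according to which of the three indices, say $z$, has the smallest modulus. For fixed $z$, the map $(u,v)\mapsto$ (the other two indices) is a bijection. Minkowski's inequality in $z$ gives the first bound.

The second bound follows from (1) and Lemma 1(a), since the squared taper bias on $\Lambda_N$ is $O(N^2/T^2)$. The first estimate of $Q_N$ is immediate. For the other, sum over $y$ first:

$$Q_N\le C\sum_xh_x^2\min\{1,((1+2|x|)/N)^{2s}\}.$$

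Each dyadic block of $x$ below $N$ contributes $O(N^{-2s})$, and so does the remaining tail. ∎

The next lemma recovers the roughness of the filter from an average of $g$ over one frequency.

**Lemma 3** *Suppose that $\kappa\neq0$ and that $\{H\ne0\}$ has measure greater than $1/2$. For every $\eta>0$ there is a trigonometric polynomial $\chi$ on $\mathbb T^2$ such that the operator*

$$VF(\lambda_1)=\int_{\mathbb T}\chi(\lambda_1,\lambda_2)F(\lambda_1,\lambda_2)\,d\lambda_2$$

*satisfies $e_{3N}\le\rho_{3N}(Vg)+\eta e_N$ for all large $N$.*

**Proof:** The function $q(\lambda_1)=\int|H(\lambda_2)H(\lambda_3)|^2d\lambda_2$ is continuous. It is positive, because two sets of measure greater than $1/2$ meet in positive measure. Choose $\chi$ uniformly close to $\overline{H(\lambda_2)H(\lambda_3)}/(\kappa q(\lambda_1))$, so that

$$P(\lambda_1)=\kappa\int\chi(\lambda_1,\lambda_2)H(\lambda_2)H(\lambda_3)\,d\lambda_2$$

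satisfies $\|1-P\|_\infty\le\eta/2$. Then $Vg=HP$.

The function $P$ is a finite linear combination of series $\sum_th_th_{t+b}e^{2i\pi(t+a)\lambda_1}$. Therefore, for large $N$,

$$\rho_{2N}(P)\le Ce_N\sup_{|t|>N}|h_t|.$$

Put $U=1-P$, so that $H=Vg+HU$. The polynomial $H_NU_{2N}$ has degree at most $3N$, and

$$HU-H_NU_{2N}=(H-H_N)U+H_N(U-U_{2N}).$$

Hence $\rho_{3N}(HU)\le\frac\eta2e_N+\|h\|_1\rho_{2N}(P)$. This is at most $\eta e_N$ for large $N$, because $h_t\to0$. ∎

**Proof of Theorem 1:** By Lemma 2 it suffices to prove $e_N=O(N^{-s})$. Assume (a), and suppose that $N^se_N$ is unbounded.

We can then find arbitrarily large powers $N$ of $3$ for which $M=(3N)^se_{3N}$ is arbitrarily large and is the maximum of $n^se_n$ over the powers of $3$ up to $3N$. Write $e=e_{3N}$. Constants below do not depend on $N$ or $M$. We have

$$e_N\le3^se,\qquad e_n\le CMn^{-s}\quad(1\le n\le3N).$$

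Lemma 3 with $\eta=3^{-s}/2$ gives

$$e/2\le\rho_{3N}(Vg).\tag{6}$$

Replacing the three factors of $g$ by their Fourier sums shows that $\rho_{2n}(g)\le Ce_n$. Since $s<r$, dyadic summation gives $\|g_n\|_{(r)}\le CMn^{r-s}$ for $n\le N$. By (3), uniformly in $S$ and $y$,

$$D_j:=\Big(\sum_{|\nu|\ge j}\theta_\nu^2\Big)^{1/2}\le CM2^{-js},\qquad j\ge l,\quad 2^j\le N.$$

The operator $V$ is bounded from $L_2(\mathbb T^2)$ to $L_2(\mathbb T)$ and from $W_2^r(\mathbb T^2)$ to $W_2^r(\mathbb T)$. The size and support of $\varphi_\nu$ give the essential gain

$$\|V\varphi_\nu\|\le C2^{-j/2}.\tag{7}$$

Let $A>1$ be a constant to be chosen, and define $J$ by $2^J\le N/A<2^{J+1}$. Using Lemma 1(b), split $S\hat g_y$ into three parts.

The coarse part $F_1=\sum_{|\nu|<J}a_\nu\varphi_\nu$ is smooth. By (2),

$$\rho_{3N}(VF_1)\le CN^{-r}\sum_{l\le j<J}2^{jr}D_j\le CA^{s-r}e.$$

The fine part $F_2=\sum_{|\nu|\ge J}a_\nu\varphi_\nu$ is sparse. By (7),

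$$\|VF_2\|\le C2^{-J/2}D_J^2/\tau\le CA^{2s+1/2}\frac{e^2}{\tau\sqrt N}.$$

The noise $F_3=\sum b_\nu\varphi_\nu$ satisfies

$$E\|VF_3\|\le C\tau\sum_j4^j\,2^{-j/2}\,2^{-1.6j}\le C\tau.$$

Since $\rho_{3N}(V\,\cdot)$ is a seminorm, these bounds are preserved by averaging over $\mu$. With (6), for every large $T$,

$$\frac e2\le CE\|\hat g-g\|+CA^{s-r}e+CA^{2s+1/2}\frac{e^2}{\tau\sqrt N}+C\tau.\tag{8}$$

Fix $A$ so that the second term is at most $e/8$. Next choose $T$ so that

$$A'e/\sqrt N\le\tau\le2A'e/\sqrt N,$$

with a constant $A'$ large enough to make the third term at most $e/8$. This is possible because $e/\sqrt N\to0$ and the ratio of successive values of $\tau$ tends to $1$. The last term of (8) is then $o(e)$, and (a) yields

$$e\le C\tau^{2s/(2s+1)}\le C(e/\sqrt N)^{2s/(2s+1)}.$$

Thus $e\le CN^{-s}$, which means $M\le C$. This is a contradiction.

Under (b), take $\tau=T^{-1/2}$, $a_\nu=\theta_\nu1\{|\theta_\nu|>\tau\}$ and $b_\nu=0$. Replace $\hat g$ by $\sum a_\nu\varphi_\nu$, whose squared error is at most $R_T^*$. The same argument applies. ∎

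Suppose the signal is first passed through a fixed summable filter with nonvanishing transfer function, such as an exact whitening filter with these properties. The hypotheses on the signal still hold, and recolouring changes both risks by bounded factors. Theorem 1 therefore also compares the prewhitened versions of the two estimators.

## 4 Further improvement on Sobolev balls

Let $m\ge1$ be an integer, $1<p\le\infty$ and $R>0$. Let $\mathcal L$ be the class of signals satisfying Assumption 1 with $\|H\|_p+\|H^{(m)}\|_p\le R$. The filter need not be causal or invertible, and the law of $\varepsilon_0$ is unknown. Since $W^m_p(\mathbb T)$ is an algebra, the bispectra of $\mathcal L$ lie in a ball $W_{m,p}(C)$ of [1]. Put

$$\tilde m=m+\frac12-\frac1{\min(p,2)}>\frac12 .$$

By Sobolev embedding, $\|H\|_{(\tilde m)}$ and $\|h\|_1$ are bounded on $\mathcal L$.

All lower bounds use one reference law for $\varepsilon_0$: the standardized sum of a standard normal variable and an independent Bernoulli$(1/3)$ variable. It has $\kappa\ne0$ and a density $e^{-U}$ with $U''$ bounded. We take $K_0$ large enough to admit it.

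**Theorem 2** *As $T\to\infty$:*

*(i) Under Assumptions 2–3, every averaged thresholding estimator satisfies*

$$\sup_{\mathcal L}E\|\hat g-g\|^2\ge c\Big(\frac{\log T}T\Big)^{m/(m+1)}.$$

*This remains true if the supremum is restricted to signals with flat spectrum.*

*(ii) Over kernel estimators,*

$$\inf_{\hat g}\sup_{\mathcal L}E\|\hat g-g\|^2\asymp\Big(\frac{\log T}T\Big)^{2\tilde m/(2\tilde m+1)},$$

*and a hyperbolic estimator attains this rate.*

*(iii) Over all estimators,*

$$\inf_{\hat g}\sup_{\mathcal L}E\|\hat g-g\|^2\asymp T^{-2m/(2m+1)}.$$

Since $2\tilde m>m$, the exponent in (ii) always exceeds the exponent in (i). For $m=2$ and $p=4/3$, the three exponents are $2/3$, $7/9$ and $4/5$. Exact prewhitening cannot repair (i), because the signals involved are already white.

Multiplying a filter by a fixed number only changes constants, so in the lower bounds we may take $R$ large. We write $z=e^{-2i\pi\lambda}$.

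**Proof of (i):** Take the all-pass filter

$$H=\frac{1+\alpha z^{-N}}{1+\alpha z^N}=1+\alpha(z^{-N}-z^N)+O(\alpha^2),\qquad\alpha=N^{-m}.$$

It has $|H|=1$ and $\|H^{(m)}\|_\infty\le C$. With $G=e^{2i\pi N\lambda_1}$, we have $\|g-\kappa\|\le C\alpha$ and $|\langle g,G\rangle|\ge|\kappa|\alpha/2$ for large $N$.

Constants lie in the span of the scaling functions and are orthogonal to $G$. We may thus subtract $\kappa$ from $g$ and from $S\hat g_y$, after which $\sum\theta_\nu^2\le C\alpha^2$.

Split the estimator into $F_1+F_2+F_3$ as before, with $2^J\asymp N/A$. By (2), $|\langle F_1,G\rangle|\le CN^{-r}\|F_1\|_{(r)}\le CA^{-r}\alpha$. For the other two parts use $|\langle\varphi_\nu,G\rangle|\le C2^{-j}$. After averaging,

$$E|\langle\hat g,G\rangle|\le CA^{-r}\alpha+\frac{CA\alpha^2}{N\tau}+C\tau.$$

Fix $A$ large, and take $N=\lceil A'\tau^{-1/(m+1)}\rceil$ with $A'$ large. Then $\tau=o(\alpha)$, and the right side is at most $|\kappa|\alpha/4$. The risk is therefore at least $\kappa^2\alpha^2/16\asymp\tau^{2m/(m+1)}$. ∎

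**Proof of (ii):** Take $N=2^n\asymp(T/\log T)^{1/(2\tilde m+1)}$. Lemma 2 gives the upper bound.

For the lower bound, consider the disjoint rectangles of lags

$$\mathcal R_i=[2^i,2^{i+1})\times[2^{n-i},2^{n-i+1}),\qquad1\le i<n/2.$$

Each has $N$ points, with $0<u<v\le N$, and $\beta\to1$ uniformly on them. For $H=1$, the products $\varepsilon_t\varepsilon_{t+u}\varepsilon_{t+v}$ are orthonormal in $t$, so

$$\mathrm{Var}\,\tilde c_3(u,v)=\sum_t\pi_t^2\ge\beta^2/T.\tag{9}$$

If $|\Omega|>1/2$ on at least half of every rectangle, the risk at $H=1$ is at least $cnN/T$, as required. Otherwise $|\Omega\beta-1|\ge1/4$ on at least half of some $\mathcal R_i$. For any nonnegative filter, $|c_3(u,v)|\ge|\kappa|h_0h_uh_v$. We choose such a filter according to $p$.

For $p>2$, pick one of these points $(u,v)$ and take $H=1+u^{-m}z^u+v^{-m}z^v$. Since $uv\le4N$, the squared bias is at least $cN^{-2m}$.

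For $p\le2$, let $f\ge0$ be smooth, compactly supported in $(0,\infty)$ and equal to $1$ on $[1,2]$. Take

$$h_k=1\{k=0\}+\sum_{j\in\{i,\,n-i\}}2^{-j(\tilde m+1/2)}f(k/2^j).$$

By Poisson summation, $\sum_kf(k/2^j)z^k$ has $W^m_p$ norm $O(2^{j(m+1-1/p)})=O(2^{j(\tilde m+1/2)})$. So the signal belongs to $\mathcal L$. On $\mathcal R_i$ we have $|c_3|\ge|\kappa|N^{-\tilde m-1/2}$, and the squared bias is at least $cN^{-2\tilde m}$. ∎

**Proof of (iii), lower bound:** This is a Fano argument. For odd $N$, let $\Phi(\lambda)=(\sin\pi N\lambda/(N\sin\pi\lambda))^2$. For $\omega\in\{0,1\}^{(N-1)/2}$, put

$$F_\omega(\lambda)=\sum_{k=1}^{(N-1)/2}\omega_k\big[\Phi(\lambda-\tfrac kN)+\Phi(\lambda+\tfrac kN)\big],\qquad H_\omega=1+\alpha z^NF_\omega,\qquad\alpha=N^{-m}.$$

The polynomial $F_\omega$ is real and even, has degree less than $N$, and takes values in $[0,1]$. By Bernstein's inequality the signals belong to $\mathcal L$.

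We have $F_\omega(\pm k/N)=\omega_k$. Quadrature at $2N$ equally spaced points therefore gives $\|F_\omega-F_{\omega'}\|^2\ge N^{-1}\sum_k|\omega_k-\omega_k'|$. By the Varshamov–Gilbert bound there are $e^{cN}$ words, including $0$, whose filters are $c\alpha$-separated.

For $\Gamma=H_\omega-H_{\omega'}$, the difference of the bispectra is $\kappa\sum_i\Gamma(\lambda_i)$, up to a term of norm $O(\alpha\|\Gamma\|)$. The three summands are orthogonal because $\Gamma$ has mean zero. So the bispectra are $c\alpha$-separated too.

The sample has the law of $T$ consecutive coordinates of $(\mathrm{Id}+D)\varepsilon$, where $D$ is the circulant matrix of size $T+2N$ with symbol $\alpha z^NF_\omega$. This matrix has zero diagonal and operator norm at most $\alpha$. The Kullback divergence from the case $\omega=0$ is thus at most

$$-\log|\det(\mathrm{Id}+D)|+\sum_tE\big[U(\varepsilon_t+(D\varepsilon)_t)-U(\varepsilon_t)\big]\le C\,\mathrm{tr}(DD^{\top})\le C(T+2N)\alpha^2.$$

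Here we used $\mathrm{tr}\,D=0$, Taylor's formula, and the independence of $\varepsilon_t$ from the centered variable $(D\varepsilon)_t$.

Take $N$ to be a large multiple of $T^{1/(2m+1)}$. The divergence is then below $1/10$ of the logarithm of the number of words. Fano's inequality [14, Theorem 2.5] bounds the minimax risk below by $c\alpha^2$. ∎

**Proof of (iii), upper bound:** We select from a net by medians over blocks, in the spirit of [15, 16]. Put

$$n=\lfloor T^{2m/(2m+1)}\rfloor,\qquad L=\lceil n^{1/(2\tilde m)}\rceil,\qquad\Lambda=\Lambda_L,\qquad K=\lfloor T/(5n)\rfloor.$$

Since $\tilde m>1/2$, we have $L\le n$ and $|\Lambda|\le Cn$. By Lemma 2, the lags outside $\Lambda$ contribute $O(1/n)$ to $\|g\|^2$. We estimate them by zero, and from now on regard $c_3$ as a vector of $\mathbf R^\Lambda$.

*The net.* A ball of $W^m_p(\mathbb T)$ has $\epsilon$-entropy $O(\epsilon^{-1/m})$ in $L_2$ [17]. On $\mathcal L$, the map $(\kappa,H)\mapsto g$ is Lipschitz for the $L_2$ norms, because $H$ is uniformly bounded. Also $n^{1/(2m)}\le CK$. Hence, for $C_1$ large, the possible vectors $c_3$ contain a $C_1n^{-1/2}$-net $\mathcal N$ with $\log|\mathcal N|\le K/128$.

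*The block statistics.* Take $K$ disjoint intervals of length $5n$ in the sample, and let $B_k$ be the middle $n$ times of the $k$-th. Let $Y_k(u,v)$ be the empirical third mixed central moment of $(X_t,X_{t+u},X_{t+v})$ over $t\in B_k$, each coordinate being centered at its own average.

For centered variables, define the Wick product

$$[A_1A_2A_3]=A_1A_2A_3-A_1E(A_2A_3)-A_2E(A_1A_3)-A_3E(A_1A_2)-E(A_1A_2A_3).$$

Let $W_k(u,v)$ be the average of $[X_tX_{t+u}X_{t+v}]$ over $B_k$. With bars denoting block averages and $(A_1,A_2,A_3)=(X_t,X_{t+u},X_{t+v})$,

$$Y_k-c_3-W_k=2\bar A_1\bar A_2\bar A_3-\sum\bar A_1\big(\overline{A_2A_3}-EA_2A_3\big),$$

where the sum is over the three cyclic permutations. By Lemma 1(a) and Hölder's inequality, this has second moment $O(n^{-2})$ at each lag. Hence $E\|Y_k-c_3-W_k\|^2\le C/n$.

The Wick product is trilinear. For the innovations it equals $\varepsilon_a\varepsilon_b\varepsilon_c$, $(\varepsilon_a^2-1)\varepsilon_b$ or $\varepsilon_a^3-3\varepsilon_a-\kappa$, according to the coincidences among the indices. Two such products are orthogonal unless their index sets coincide, and at most six triples share an index set.

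Let $X^1,X^2,X^3$ be filters of the same innovations, with transfer functions $H^1,H^2,H^3$. For finitely supported weights $f$ on $\mathbf Z^3$, Parseval's identity now gives

$$E\Big|\sum f(t_1,t_2,t_3)[X^1_{t_1}X^2_{t_2}X^3_{t_3}]\Big|^2\le C\int_{\mathbb T^3}|\hat f(x)|^2\prod_{i=1}^3|H^i(x_i)|^2\,dx.\tag{10}$$

Let $W_k'$ be the analogue of $W_k$ for the truncated filter $H_n$. The vectors $W_k'$ are independent, since they involve disjoint innovations. For a unit vector $b\in\mathbf R^\Lambda$, the weights defining $\langle W_k',b\rangle$ have squared norm $1/n$. So (10) gives

$$E\langle W_k',b\rangle^2\le C/n.\tag{11}$$

At a single lag, $|\hat f|^2$ has integral $1/n$ in any one variable. The difference $W_k-W_k'$ is a sum of three terms, each containing the filter $H-H_n$ once. By (10), its second moment at each lag is at most $Ce_n^2/n\le Cn^{-2}$. Altogether,

$$Y_k=c_3+W_k'+Z_k,\qquad E\|Z_k\|^2\le C/n.$$

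*The estimator.* Let $\mathcal D$ be the set of normalized differences of distinct points of $\mathcal N$. For $b\in\mathcal D$, let $\mathrm{med}(b)$ be a median of $\langle Y_1,b\rangle,\dots,\langle Y_K,b\rangle$. Define

$$\hat c_3=\arg\min_{x\in\mathcal N}\ \max_{b\in\mathcal D}|\langle x,b\rangle-\mathrm{med}(b)|.$$

By (11), $P(|\langle W_k',b\rangle|>C_2n^{-1/2})\le1/8$ for a suitable $C_2$. Hoeffding's inequality and a union bound give an event of probability at least $1-|\mathcal N|^2e^{-K/32}\ge1-e^{-K/64}$ on which, for every $b\in\mathcal D$, at most $K/4$ blocks exceed this level.

Put $Z^2=K^{-1}\sum_k\|Z_k\|^2$. At most $K/8$ blocks have $\|Z_k\|>\sqrt8Z$. On the event above, therefore,

$$|\mathrm{med}(b)-\langle c_3,b\rangle|\le\Delta:=C_2n^{-1/2}+\sqrt8Z\qquad\text{for all }b\in\mathcal D.$$

Let $x^*$ be a point of $\mathcal N$ nearest to $c_3$. The criterion is at most $\Delta+C_1n^{-1/2}$ at $x^*$, hence also at $\hat c_3$. Taking $b$ in the direction of $\hat c_3-x^*$ gives

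$$\|\hat c_3-x^*\|\le2(\Delta+C_1n^{-1/2}).$$

Now $E\Delta^2\le C/n$, the loss is bounded off the event, and $e^{-K/64}=o(1/n)$. The risk is thus $O(1/n)$, uniformly on $\mathcal L$. ∎

This last estimator serves to establish the rate. We do not claim that it can be computed efficiently.

## 5 An example

We show that the logarithm in case (b) of Theorem 1 is necessary. Let $\kappa\ne0$, $r\ge3$, $h_0=1$ and $h_k=k^{-2}$ for $k\ne0$. Then

$$H(\lambda)=1+2\pi^2(\lambda^2-\lambda+\tfrac16),\qquad0\le\lambda\le1.$$

The bispectrum is Lipschitz, and piecewise polynomial off the three lines $\lambda_i=0$. At level $j$, the $O(2^j)$ wavelets meeting these lines have coefficients $O(2^{-2j})$. All other coefficients are $O(2^{-4j})$. Hence

$$R_T^*\le C\sum_j\big(2^j\min(2^{-4j},T^{-1})+4^j\min(2^{-8j},T^{-1})\big)=O(T^{-3/4}),$$

which is (b) with $s=3/2$.

Now consider the lags $0<u<v$ with $uv\le T^{1/4}$. There are at least $cT^{1/4}\log T$ of them. At each one, $c_3^2\ge\kappa^2(uv)^{-4}\ge\kappa^2/T$.

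The expansion of $\tilde c_3(u,v)$ in monomials of the innovations has nonnegative coefficients. Monomials with three distinct indices are orthonormal, and are orthogonal to all the others. Since $h_0=1$, the variance is at least its value (9) for $H=1$.

Whatever the value of $\Omega(u,v)$, each of these lags therefore contributes at least $c/T$ to (1). Every kernel estimator, even one designed for this signal, has risk at least $cT^{-3/4}\log T$. This matches the upper bound of Theorem 1.

Theorem 1 is asymptotic: its constants depend on the signal, and its window depends on $s$. It does not exclude gains at a fixed sample size, such as those reported in [1], or gains on nonlinear signals.
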